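# Finite-Step Policy Improvement with Valid but Underidentifying Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to modify an endogenous continuous treatment when a valid instrument leaves the structural response unidentified. Lin and Syrgkanis (2026) showed that the feasible response of minimum gradient energy gives a direction with nonnegative first-order effect. A step along that direction can have worst-case effect $-\infty$, however short the step is. We give a selection criterion that is safe at every step size, needs no differentiability, and is exactly maximin optimal. Under standard conditions, their direction and guarantee are its small-step limits. We also strengthen their finite-sample theorem under its own assumptions: a modified estimator replaces the squared critical radius of the gradient class by $\log(1/\eta)/n$, at confidence level $1-\eta$. Finally, for bounded responses we construct a finite-step policy with a dimension-free root-$n$ improvement certificate. It needs no hypothesis class or misspecification bound, and it approaches the identified gradient energy without a source condition. With a binary instrument, its regret against the best reweighting of the instrument is minimax optimal in the sample size, up to a logarithm in dimension four.

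## 1 Introduction

Anyone who adjusts a dose, a price or a subsidy must adjust it by a definite amount. Suppose the treatment is endogenous, and the available instrument is valid but does not identify the response. Lin and Syrgkanis (2026), henceforth LS, found that one can still choose a direction in which the average outcome has a nonnegative derivative. *Can one take a step of positive length that is safe for every response compatible with the instrument, and can this step be learned without modelling the response?*

The model is $Y(x)=g(x)+U$ with $\mathbb E[U\mid Z]=0$, treatment $X\in\mathbb R^d$ and instrument $Z$. Let $\mathcal C$ be the convex set of responses compatible with the moments. The main theorem of LS (their Theorem 5.2) says that the minimum-norm feasible gradient $a_\star$ satisfies
$$I(a_\star):=\mathbb E[\nabla g(X)^\top a_\star(X)]\ \ge\ \kappa:=\inf_{h\in\mathcal C}\mathbb E|\nabla h(X)|^2 .$$
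How far one may move along $a_\star$ depends on the curvature of $g$, which the instrument does not identify.

**Selection criterion for finite steps.** For each $t>0$ we define a finite-step energy, with infimum $\kappa_t$ over $\mathcal C$. Minimizing it yields a policy $\pi_t$ whose actual effect satisfies
$$\mathbb E[Y(X^{\pi_t})]-\mathbb E[Y]\ \ge\ \frac t2\kappa_t+\frac1{2t}\mathbb E|X^{\pi_t}-X|^2$$
for every compatible response. No admissible policy of the same size has a better guarantee (Theorem 5.2). For regular designs and the usual response classes, the policy is a map $S_t$, with $(S_t-\mathrm{id})/t\to a_\star$ and right side $t\kappa+o(t)$ (Theorem 5.4). For other classes, we identify exactly how much of $\kappa$ finite steps can realize.

**Finite-sample improvement without gradient complexity.** The estimator of LS satisfies $I(\nabla\hat h)\ge\frac12\|\nabla\hat h\|_2^2-C(\rho_{\mathcal D}^2+\epsilon^2)$. Here $\rho_{\mathcal D}$ is the critical radius of the gradient class and $\epsilon$ is the approximation error. We insert the unit being treated into their objective and average over sample sizes. The resulting direction satisfies, with probability $1-\eta$,
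$$I(\hat a)\ \ge\ \tfrac12\|\hat a\|_2^2-144\,\frac{\log(20/\eta)}n-\epsilon^2$$
for every hypothesis class they allow (Theorem 6.2).

**Dispensing with the hypothesis class.** To approach $\kappa$, LS need a known bound on $\epsilon$ and a dual representer, which is a source condition. Their tuning-free rule gives a positive improvement but is not shown to approach $\kappa$. Finite steps involve only function values, so we may take all bounded functions as hypotheses, and then $\epsilon=0$. The learned policy has an observable root-$n$ certificate in every dimension (Theorem 7.1). It attains the optimal gain $\sqrt\kappa$ per unit of displacement with no dual representer (Corollary 7.3). Theorem 7.4 gives a lower bound on regret.

**Organization.** Section 2 works through an example and Section 3 reviews earlier work. Section 4 sets up the problem, Section 5 treats the population, and Sections 6 and 7 treat estimation. Proofs are in the appendices.

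## 2 An Illustrative Example

We use the example of LS. In this section only, $\pi$ is the number. The instrument is a uniform sign, and $X$ has conditional density $(1+zb(x))/\pi$ on $(0,\pi)$, where $b(x)=(\cos x+\cos2x)/3$. The response is $g(x)=3\cos x-\cos 2x$.

Take the Sobolev space $H^1(0,\pi)$ as the response class. A response $h$ is feasible when $\mathbb E h(X)=0$ and $\mathbb E[b(X)h(X)]=1/3$. The LS solution is
$$a_\star(x)=-\tfrac85\sin x-\tfrac45\sin2x,\qquad a_\star'=-\tfrac{24}5b,\qquad\kappa=\tfrac85 .$$
Suppose a policy gives the treatment a bounded density $\rho$ relative to the baseline. We may add to a feasible response any function in $H^1$ orthogonal to $1$ and $b$. So the policy's worst-case effect is $-\infty$ unless $\rho=1+sb$ for some $s$.

**The straight step is unsafe.** For $0<t<5/16$, the map $F(x)=x+ta_\star(x)$ is a diffeomorphism of $[0,\pi]$, and $\rho(F(x))=1/(1-\frac{24}5tb(x))$. Suppose $\rho=1+sb$. Taking $x=0$ gives $s\ne0$. Taking $x=\pi/3$, where $b$ vanishes, then gives $b(F(\pi/3))=0$. But $F(\pi/3)$ lies in $(0,\pi/3)$, where $b>0$. Hence the worst-case effect is $-\infty$ for every such $t$.

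**An implicit step is safe.** Instead, move $x$ to the solution $y$ of
$$y=x+t\,a_\star(y).$$
Since $b\ge-3/8$, this defines an increasing map for $0<t\le5/9$, with $\rho=1+\frac{24}5tb$. Its effect is exactly $t\kappa$ under every feasible response. Its mean squared displacement is $t^2\,\mathbb E[a_\star^2(1-ta_\star')]=t^2\kappa$. At $t=5/9$ the gain is $8/9$, whereas assigning everyone to the better instrument arm gains $1/3$.

**First-order energy can be unattainable.** Now restrict the class by the linear condition $h(\pi)-h(0)=-18\,\mathbb E[Zh(X)]$, which $g$ satisfies. Feasible responses then have $h(\pi)-h(0)=-6$, so $\kappa\ge36/\pi^2>3.6$. Yet any previously feasible response can meet the new condition after an arbitrarily small $L^1$ change: alter it near one endpoint, then restore the two moments in the interior. So no policy with bounded $\rho$ has a better worst case than before.

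## 3 Related Work

**Policy improvement under partial identification.** The closest work is LS. From it we take the model, the use of convexity of the identified set, and the empirical moment constraints. Kallus and Zhou (2018) study maximin improvement under a sensitivity model. Haneuse and Rotnitzky (2013) and Marmarelis et al. (2024) study modifications of the natural treatment under ignorability, the latter through optimal transport. García Meixide and van der Laan (2025) identify the value of interventions obtained by reweighting an instrument. Such reweightings are one of our benchmarks. Tan, Blanchet and Syrgkanis (2026) use optimal transport to bound given policy effects, whereas we use it to choose the policy.

**Wasserstein perturbations.** Our criterion is a proximal step in the sense of Jordan, Kinderlehrer and Otto (1998). The same penalized problem appears in distributionally robust optimization (Sinha, Namkoong and Duchi, 2018; Blanchet and Murthy, 2019). Bartl et al. (2021, Theorem 2) show that the sensitivity of such a problem is a minimum gradient norm, for continuously differentiable losses with a finite-dimensional parameter. Sauldubois (2026) gives higher-order expansions. Our infimum runs over an infinite-dimensional set with no smoothness bound, and the correct limit is a relaxed energy in the spirit of Cheeger (1999). The comparisons of $W_2$ with negative Sobolev norms in Appendix A.2 adapt Loeper (2006) and Peyre (2018).

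**Learning without uniform convergence.** Lemma B.2 adapts the forward and reverse martingale argument of Aden-Ali et al. (2023), developed for realizable prediction. Adding a test point to an empirical assignment problem is used in conformal prediction by Ndiaye (2025). We control empirical transport costs as Chizat et al. (2020) do. Our contribution is to use these devices to remove the response class from policy improvement certificates.

## 4 Problem Statement and Preliminaries

We observe $(X,Z,Y)$, where $Y=g(X)+U$, $\mathbb E[U\mid Z]=0$, and $X,Y$ are square integrable. Let $\mu$ be the law of $X$, and write $\nu(h)=\int h\,d\nu$. The norm $\|\cdot\|_2$ and the inner product are those of $L^2(\mu)$. The response $g$ lies in a convex set $\mathcal V\subseteq L^2(\mu)$, and
$$\mathcal C=\{h\in\mathcal V:\mathbb E[Y-h(X)\mid Z]=0\}.$$
When gradients exist, put $\mathcal E(h)=\|\nabla h\|_2^2$ and $\kappa=\inf_{\mathcal C}\mathcal E$. Let $a_\star$ be the minimum-norm element of the closure of $\nabla\mathcal C$.

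A *policy* $\pi$ is a Markov kernel that turns $X$ into a new treatment $X^\pi$ with law $\nu_\pi$. Its gain, worst-case gain and size are given by
$$\Delta_h(\pi)=\nu_\pi(h)-\mu(h),\qquad\underline\Delta(\pi)=\inf_{h\in\mathcal C}\Delta_h(\pi),\qquad\|\pi\|^2=\mathbb E|X^\pi-X|^2 .$$
The true effect $\mathbb E[Y(X^\pi)]-\mathbb E[Y]$ is $\Delta(\pi):=\Delta_g(\pi)$. The smallest size of a policy with $\nu_\pi=\nu$ is the Wasserstein distance $W_2(\mu,\nu)$.

**Assumption 4.1 (Admissible policies).** A policy is admissible if $\nu_\pi\in\mathcal N$, where one of the following holds.

- **(O)** *Overlap:* $\mathcal N$ consists of the laws $\nu\le M\mu$, for a fixed $M\in[2,\infty)$.
- **(U)** *Unrestricted:* treatments range over a compact set, $\mathcal V$ consists of continuous functions on it, and $\mathcal N$ contains all laws on it.

Case (O) asks nothing further of the responses, and case (U) asks nothing of the policies. Let
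$$\Gamma(\delta)=\sup\{\underline\Delta(\pi):\pi\text{ admissible},\ \|\pi\|\le\delta\}.$$

## 5 Policy Improvement via Minimum Finite-Step Energy

Gradient energy can be written as $\mathcal E(h)=\max_a\{2\langle\nabla h,a\rangle-\|a\|_2^2\}$. We replace the derivative in this formula by the gain of an actual policy.

**Definition 5.1 (Finite-step energy).** For $t>0$, let
$$\mathcal E_t(h)=\max_{\pi\text{ admissible}}\Big\{\frac2t\Delta_h(\pi)-\frac{\|\pi\|^2}{t^2}\Big\},\qquad\kappa_t=\inf_{h\in\mathcal C}\mathcal E_t(h)\ge0 .$$

**Theorem 5.2 (Safe and optimal improvement at every step size).** *Under Assumption 4.1, the following hold for every $t>0$.*

*(a) There is an admissible policy $\pi_t$ with*
$$\Delta(\pi_t)\ \ge\ \underline\Delta(\pi_t)=\frac t2\kappa_t+\frac{\|\pi_t\|^2}{2t}\ \ge\ \sqrt{\kappa_t}\,\|\pi_t\| .\tag{1}$$

*(b) Every admissible $\pi$ satisfies $\underline\Delta(\pi)\le\frac t2\kappa_t+\|\pi\|^2/(2t)$. In particular, $\underline\Delta(\pi_t)=\Gamma(\|\pi_t\|)$. Moreover, for every $\delta>0$,*
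$$\Gamma(\delta)=\inf_{u>0}\Big\{\frac u2\kappa_u+\frac{\delta^2}{2u}\Big\}.\tag{2}$$

*(c) Suppose $\mu$ has a Lebesgue density. Then $\pi_t$ is unique and is a deterministic map $S_t$. For each $h$, the maximizer in Definition 5.1 is also a unique map $S_t^h$. If $h_j\in\mathcal C$ and $\mathcal E_t(h_j)\to\kappa_t$, then $S_t^{h_j}\to S_t$ in $L^2(\mu)$.*

Thus one selects a feasible response of minimum finite-step energy and acts as if it were true. In case (U), this means moving $x$ to a maximizer of $h(y)-|y-x|^2/(2t)$. For smooth $h$, an interior maximizer solves $y=x+t\nabla h(y)$, as in Section 2. Formula (2) is the finite-budget form of the value $\sqrt\kappa\,\delta$ in LS Theorem 5.7.

### 5.1 The small-step limit

Let $\mathcal S$ consist of the sums of a constant and a function in $C_c^\infty(\mathbb R^d)$. Define
$$\bar\kappa=\sup_{r>0}\ \inf\Big\{\mathcal E(\varphi):\varphi\in\mathcal S,\ \inf_{h\in\mathcal C}\mu(|\varphi-h|)<r\Big\}.$$

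**Assumption 5.3 (Regular design).** The law $\mu$ has a density $p$ of one of two kinds.

- (i) It is bounded above and away from zero on a bounded connected Lipschitz domain, and vanishes outside it.
- (ii) It lies between two positive multiples of a log-concave probability density.

Under this assumption, $H^1$ denotes the closure of $\mathcal S$ in the graph norm $(\|h\|_2^2+\mathcal E(h))^{1/2}$. In case (i) this is the usual Sobolev space. The Poincaré inequality $\operatorname{Var}h(X)\le C_P\,\mathcal E(h)$ holds on $H^1$ in both cases; for (ii), see Bobkov (1999). Write $\overline{\mathcal C}$ for the closure of $\mathcal C$ in $L^1(\mu)$.

**Theorem 5.4 (Recovering the first-order guarantee).**

*(a) Under Assumption 4.1, for every $0<k<\bar\kappa$ there is $B<\infty$ such that, for all $t,\delta>0$,*
$$\kappa_t\ge\frac k{1+tB},\qquad\Gamma(\delta)\ge\sqrt k\,\delta-\frac B2\delta^2 .$$

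*(b) Suppose (O) and Assumption 5.3 hold, and $\mathcal V\subseteq H^1$. Then $\mathcal E$ has a unique minimizer $\bar h$ on $\overline{\mathcal C}\cap H^1$, and $\mathcal E(\bar h)=\bar\kappa$. As $t,\delta\downarrow0$,*
$$\kappa_t\to\bar\kappa,\qquad\frac{S_t-\mathrm{id}}t\to\nabla\bar h\ \text{ in }L^2(\mu),\qquad\frac{\underline\Delta(S_t)}t\to\bar\kappa,\qquad\frac{\Gamma(\delta)}\delta\to\sqrt{\bar\kappa}.$$

*(c) In the setting of (b), $\operatorname{Var}(\mathbb E[Y\mid Z])/C_P\le\bar\kappa\le\kappa$. If $\mathcal V$ is bounded in graph norm, or relatively closed in $H^1$ for the $L^1(\mu)$ norm, then $\bar\kappa=\kappa$ and $\nabla\bar h=a_\star$.*

Part (c) covers $H^1$ itself, Sobolev and Lipschitz balls, finite-dimensional spaces, and the monotone or concave members of $H^1$. For these classes, the first-order guarantee of LS is the small-step limit of (1). Parts (a) and (c) also show that a nonconstant reduced form gives strict improvement at every $t>0$. The last example of Section 2 has $\bar\kappa=8/5<\kappa$, so some condition on $\mathcal V$ is needed in (c).

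## 6 Finite-Sample Improvement without Gradient Complexity

We have $n$ independent observations, with empirical average $\mathbb E_n$ and empirical treatment law $\mu_n$. We also have $2n$ further independent treatments $X_1',\dots,X_{2n}'$. Splitting one sample into three provides these and changes only constants.

Fix $\eta\in(0,1)$, and put $\ell=\log(20/\eta)$ and $\zeta=\sqrt{\ell/n}$. The Rademacher complexity of a class $\mathcal B$ is $\mathfrak R_n(\mathcal B)=\mathbb E\sup_{b\in\mathcal B}|n^{-1}\sum_i\sigma_ib(X_i,Z_i,Y_i)|$. As in LS, all suprema and selections are assumed measurable.

**Assumption 6.1 (Hypotheses and tests).** The outcome satisfies $|Y|\le1$. The class $\mathcal H$ is a convex set of Borel functions bounded by one, and some $h^\circ\in\mathcal H$ has $\mu(|g-h^\circ|)\le\epsilon$. The class $\mathcal F$ is a convex, symmetric set of functions of $Z$ bounded by one, and contains the constant $1$. We know a bound $R_n\ge\mathfrak R_n(\mathcal F)$.

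Any test class of LS can be put in this form by adding $\pm1$ and taking the convex hull. This raises its complexity by at most $n^{-1/2}$. Define
$$\tau_n=4R_n+3\zeta+\epsilon,\qquad\mathcal C_n=\Big\{h\in\mathcal H:\sup_{f\in\mathcal F}|\mathbb E_n[(Y-h(X))f(Z)]|\le\tau_n\Big\}.$$
If $\mathcal C_n$ is empty, all our procedures keep the status quo.

**The insertion estimator.** For a finitely supported law $\alpha$, let $\hat h_\alpha\in\mathcal C_n$ minimize $\alpha(|\nabla h|^2)$ up to the variational gap of LS:
$$\sup_{h\in\mathcal C_n}\alpha\big(\nabla\hat h_\alpha^\top(\nabla\hat h_\alpha-\nabla h)\big)\le\varepsilon_{\rm opt}.\tag{3}$$
The choice depends only on $\alpha$ and the first sample. Let $\mu_j'$ be the empirical law of $X_1',\dots,X_j'$. Let $\mu_{j,x}'$ be the same law with $X_j'$ replaced by $x$. Set
$$\hat a(x)=\frac1n\sum_{j=n+1}^{2n}\nabla\hat h_{\mu_{j,x}'}(x),\qquad\hat e=\frac1n\sum_{j=n+1}^{2n}\mu_j'\big(|\nabla\hat h_{\mu_j'}|^2\big).$$

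**Theorem 6.2 (Complexity-free improvement).** *Suppose Assumption 6.1 holds, $|\nabla h|\le1$ for all $h\in\mathcal H$, and $\|\nabla(g-h^\circ)\|_2\le\epsilon$. Let $e=\max\{\|\hat a\|_2^2,\hat e\}$. With probability at least $1-\eta$,*
$$I(\hat a)\ge e-12\sqrt{\ell/n}-\epsilon\|\hat a\|_2-\varepsilon_{\rm opt},\tag{4}$$
$$I(\hat a)\ge\tfrac12e-144\,\ell/n-\epsilon^2-\varepsilon_{\rm opt},\tag{5}$$
$$\hat e\ge\inf_{h\in\mathcal C_n}\mathcal E(h)-2\,\mathfrak R_n(\{|\nabla h|^2:h\in\mathcal H\})-\zeta.\tag{6}$$

Bounds (4) and (5) are the four bounds of LS Theorem 6.7 with the gradient complexities $r_{\mathcal D}$ and $\rho_{\mathcal D}$ removed. For a dictionary of $p$ features, the statistical error in (5) is of order $\ell/n$. The LS error is $(p+\ell)/n$ for an $\ell_2$ ball and $\sqrt{(\log p+\ell)/n}$ for an $\ell_1$ ball.

By vector contraction (Maurer, 2016), the error in (6) is $O(r_{\mathcal D})$. So the full-energy comparisons with $\kappa$ in LS Theorems 7.2 and 7.4 carry over to $\hat a$. The price is computation at deployment. Drawing one $j$ at random for each unit gives the same first-order effect with one convex program per unit.

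**Remark 6.3 (A class with no uniform convergence of gradients).** Let $X\in[0,1]^2$, with $X_2$ uniform and independent of $(X_1,Z)$. Take
$$\mathcal H=\{\beta x_1+u(x_2):u\in C^1,\ |\beta|,|u|,|u'|\le1/2\},$$
and let $g\in\mathcal H$ have slope $\beta_0\neq 0$. Let $\mathcal F$ be generated by $1$ and one test correlated with $X_1$.

The derivative $u'$ can match any signs at the sample points while having arbitrarily small $L^2$ norm. Hence $r_{\mathcal D},\rho_{\mathcal D}^2\ge1/2$, and the LS bounds are vacuous for all $n$. The tests still force $\beta=\beta_0+O_P(n^{-1/2})$ throughout $\mathcal C_n$. With exact optimization, (4) therefore certifies $I(\hat a)\ge\beta_0^2-O_P(n^{-1/2})$.

## 7 Finite-Step Improvement without a Hypothesis Class

In this section we use (O), and we assume that $X\in[0,1]^d$ and that $g$ is a Borel function with $|g|\le1$ everywhere. Nothing is assumed about gradients unless stated.

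**The estimator.** Let $\mathcal W_n=\{w\in[0,M]^n:\mathbb E_nw=1\}$. For $w\in\mathcal W_n$, put
$$\nu_w=\frac1n\sum_iw_i\delta_{X_i},\qquad G_n(w)=\inf_{h\in\mathcal C_n}\mathbb E_n[(w-1)h(X)].$$
Let $\hat w$ maximize the concave function $G_n(w)-W_2^2(\mu_n,\nu_w)/(2t)$. Write $\hat\nu=\nu_{\hat w}$ and $\hat G=G_n(\hat w)\ge0$. This is the problem of Theorem 5.2 with $(\mu_n,\mathcal C_n)$ in place of $(\mu,\mathcal C)$.

For each finitely supported $\alpha$, fix an optimal coupling $\Pi_\alpha$ of $\alpha$ and $\hat\nu$. The policy is
$$\hat\pi(dy\mid x)=\frac1n\sum_{j=n+1}^{2n}\Pi_{\mu_{j,x}'}(dy\mid x).$$
It sends each unit to an observed treatment value. It need not satisfy (O), but its effect is defined because $g$ is defined everywhere.

**Two benchmarks.** We evaluate the net gain $J_t(\pi)=\Delta(\pi)-\|\pi\|^2/(2t)$. By Theorem 5.2, the best population guarantee for it is $t\kappa_t/2$.

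The first benchmark reweights the instrument. Let $\mathcal F_0=\{f\in2\mathcal F:\mathbb Ef=0,\ |f|\le1\}$, and let $\nu_f$ be the law of $X$ under the weight $1+f(Z)$. Define
$$\kappa_{t,\mathcal F}=\sup_{f\in\mathcal F_0}\Big\{\frac2t\mathbb E[Yf(Z)]-\frac{W_2^2(\mu,\nu_f)}{t^2}\Big\}.$$
Every feasible response assigns the gain $\mathbb E[Yf(Z)]$ to $\nu_f$, so $0\le\kappa_{t,\mathcal F}\le\kappa_t$.

The second benchmark relaxes the moments. Let
$$\mathcal C(\tau)=\Big\{h\in\mathcal H:\sup_{f\in\mathcal F}|\mathbb E[(Y-h)f]|\le\tau\Big\},\qquad\kappa_t(\tau)=\inf_{\mathcal C(\tau)}\mathcal E_t .$$
With $\mathcal M=\{(Y-h)f:h\in\mathcal H,f\in\mathcal F\}$, put $\tau_n'=\tau_n+2\mathfrak R_n(\mathcal M)+3\zeta$. Finally, let
$$\gamma_n=n^{-1/2}\ \ (d\le3),\qquad\gamma_n=n^{-1/2}\log(en)\ \ (d=4),\qquad\gamma_n=n^{-2/d}\ \ (d\ge5).$$

**Theorem 7.1 (Certificate and regret).** *Under Assumption 6.1, for each $t>0$, with probability at least $1-\eta$,*
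$$\Delta(\hat\pi)\ge\hat G-M(\epsilon+4\zeta),\tag{7}$$
$$J_t(\hat\pi)\ge\frac t2\kappa_{t,\mathcal F}-C\Big(\tau_n+\frac{\gamma_n+\zeta}t\Big),\tag{8}$$
$$J_t(\hat\pi)\ge\frac t2\kappa_t(\tau_n')-C\Big(\tau_n'+\frac{\gamma_n+\zeta}t\Big).\tag{9}$$
*The constant $C$ depends only on $d$ and $M$.*

Neither (7) nor (8) involves the complexity of $\mathcal H$. We may therefore take $\mathcal H$ to be all Borel functions bounded by one, which we call the *unrestricted estimator*. Then $\epsilon=0$, the tolerance is known, and the program sees only the $n$ values $h(X_i)$. For $M=2$, the certificate reads $\Delta(\hat\pi)\ge\hat G-8\sqrt{\ell/n}$.

### 7.1 Approaching the identified gradient energy

Call $\mathcal F$ *total* if its span is dense in $L^2(P_Z)$. The class generated by $1$ and the unit ball of a Gaussian reproducing kernel Hilbert space is total for every $P_Z$, and allows $R_n=2/\sqrt n$.

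**Proposition 7.2 (The benchmarks).** *In (a) and (b), suppose Assumption 5.3 holds and $\mathcal V=H^1$.*

*(a) If $\langle a_\star,\nabla h\rangle=\mathbb E[q(Z)h(X)]$ for all $h\in H^1$, with $q/Q\in\mathcal F$, then $\kappa_{t,\mathcal F}\ge\kappa/(1+tQ)$ for every $t>0$.*

*(b) If $\mathcal F$ is total, then $\kappa_{t,\mathcal F}\to\kappa$ as $t\downarrow0$, whether or not such a $q$ exists.*

*(c) If $\mathcal F$ is total and $\mathcal H=\mathcal V$ is closed in $L^2(\mu)$, then $\kappa_t(\tau)\to\kappa_t$ as $\tau\downarrow0$.*

**Corollary 7.3 (Optimal gain with no model and no source condition).** *In the setting of Proposition 7.2(b), suppose $\kappa>0$ and $R_n=O(n^{-1/2})$. Run the unrestricted estimator with $t_n\to0$ and $\gamma_n/t_n^2\to0$. For large $n$, with probability at least $1-\eta$,*
$$\Delta(\hat\pi)>0\qquad\text{and}\qquad\Delta(\hat\pi)\ge(\sqrt\kappa-o(1))\,\|\hat\pi\| .$$

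*Proof.* By (8) and Proposition 7.2(b), $\Delta(\hat\pi)\ge t_n(\kappa-o(1))/2+\|\hat\pi\|^2/(2t_n)$. Apply the arithmetic–geometric mean inequality. ∎

When a correct low-dimensional smooth model is known, the LS rate of approach to $\kappa$ is faster than the one that (8) gives. The corollary addresses the case where no such model is available.

### 7.2 Optimality of the regret

**Theorem 7.4 (Lower bound).** *Let $\mu$ be uniform on $[0,1]^d$, let $Z\in\{-1,1\}$, and let $\mathcal F$ contain all functions of $Z$ bounded by one. Fix $t>0$ and any procedure that maps $m$ observations to a policy $\tilde\pi$ on the cube. There is a model with $|Y|,|g|\le1$ in which, with probability at least $1/4$,*
$$\frac t2\kappa_{t,\mathcal F}-J_t(\tilde\pi)\ \ge\ \max\Big\{\frac1{6\sqrt m},\ \frac14\min\Big(1,\frac{(2m)^{-2/d}}{18t}\Big)\Big\}.$$

Here we may take $R_n=\sqrt{2/n}$. For fixed $t$ and $\eta$, the unrestricted estimator therefore has the optimal regret $n^{-\min(1/2,\,2/d)}$ when $d\ne4$. A logarithmic gap remains at $d=4$. For $d\ge5$, the bounds also match in $t$ over the range $t\ge n^{-2/d}$.

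## Disclosure of AI Assistance

This manuscript, including its proofs, was written by an AI system.

## A Proofs of Results in Section 5

### A.1 Proof of Theorem 5.2

We use only that $\mathcal C$ is nonempty and convex.

**Compactness.** The set $\mathcal N$ is convex and $W_2$-compact, and $\nu\mapsto\nu(h)$ is continuous on it for each $h\in\mathcal C$. This is standard in case (U). In case (O), $\mathcal N$ is weakly closed and has uniformly integrable second moments, which gives compactness. Continuity follows by approximating $h$ with bounded continuous $\varphi$, since $|\nu(h-\varphi)|\le M\mu(|h-\varphi|)$.

**Parts (a) and (b).** Put
$$L(\nu,h)=\frac2t(\nu-\mu)(h)-\frac{W_2^2(\mu,\nu)}{t^2}.$$
This is continuous and concave in $\nu$, and linear in $h$. Also, $\mathcal E_t(h)=\max_\nu L(\nu,h)$.

Fan's (1953) minimax theorem permits exchanging a maximum over a compact convex set with an infimum over a convex set, for a function that is upper semicontinuous and concave in the first variable and convex in the second. Thus
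$$\kappa_t=\max_{\nu\in\mathcal N}\ \inf_{h\in\mathcal C}L(\nu,h).$$
Let $\nu_t$ attain the maximum, and obtain $\pi_t$ from an optimal coupling of $\mu$ and $\nu_t$. This gives (1). The inequality in (b) follows from $\|\pi\|\ge W_2(\mu,\nu_\pi)$.

For (2), let $\phi(v)=\Gamma(\sqrt v)$. It is finite and nondecreasing, and it is concave because policies can be mixed. We have shown that
$$\frac u2\kappa_u=\sup_{v\ge0}\Big\{\phi(v)-\frac v{2u}\Big\}.$$
This gives "$\le$" in (2). Let $\lambda\ge0$ be a supergradient of $\phi$ at $\delta^2$. Whenever $1/(2u)>\lambda$,
$$\frac u2\kappa_u+\frac{\delta^2}{2u}\le\sup_v\{\phi(v)-\lambda v\}+\frac{\delta^2}{2u}=\phi(\delta^2)+\Big(\frac1{2u}-\lambda\Big)\delta^2 .$$
Letting $1/(2u)\downarrow\lambda$ gives "$\ge$".

**Part (c).** When $\mu$ has a density, each optimal coupling from $\mu$ is unique and is induced by a map (Brenier, 1991). Define
$$R(\nu,\nu')=\tfrac12W_2^2(\mu,\nu)+\tfrac12W_2^2(\mu,\nu')-W_2^2\big(\mu,\tfrac{\nu+\nu'}2\big)\ge0 .$$
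If $R(\nu,\nu')=0$, the average of the two optimal couplings is optimal, so it is induced by a map. The two maps then agree, and $\nu=\nu'$. Hence $L(\cdot,h)$ and $\inf_hL(\cdot,h)$ have unique maximizers. An optimal policy must be the Brenier map to the corresponding maximizer.

Let $\nu_j$ maximize $L(\cdot,h_j)$. Evaluating at the midpoint of $\nu_j$ and $\nu_t$ gives
$$\mathcal E_t(h_j)\ge\tfrac12\mathcal E_t(h_j)+\tfrac12\kappa_t+R(\nu_j,\nu_t)/t^2 .$$
So $R(\nu_j,\nu_t)\to0$. Compactness and continuity of $R$ give $\nu_j\to\nu_t$ in $W_2$. Brenier maps converge in $\mu$-probability when their targets converge (Villani, 2009, Corollary 5.23). Their $L^2$ norms converge too, so the maps converge in $L^2(\mu)$. ∎

### A.2 Two transport lemmas

**Lemma A.1.** *Suppose $|b|\le B$ and $\mu(b\varphi)\le\sqrt{k\,\mathcal E(\varphi)}$ for all $\varphi\in\mathcal S$. For $t>0$, put $s=t/(1+tB)$. Then $\nu=(1+sb)\mu$ is a law, $\nu\le2\mu$, and*
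$$\frac{2sk}t-\frac{W_2^2(\mu,\nu)}{t^2}\ge\frac k{1+tB}.$$

*Proof.* Constant $\varphi$ give $\mu(b)=0$. Since $sB<1$, the first two claims follow. By Riesz representation, there is a field $v$ with $\|v\|_2^2\le k$ and $\mu(b\varphi)=\langle v,\nabla\varphi\rangle$ on $\mathcal S$.

The curve $\mu_u=(1+usb)\mu$, $0\le u\le1$, then solves the continuity equation with velocity $v_u=sv/(1+usb)$. Such a curve satisfies $W_2(\mu_0,\mu_1)\le\int_0^1\|v_u\|_{L^2(\mu_u)}du$ (Ambrosio, Gigli and Savaré, 2008, Theorem 8.3.1). Therefore
$$W_2^2(\mu,\nu)\le\frac{s^2k}{1-sB}=stk.\qquad∎$$

**Lemma A.2.** *Under (O) and Assumption 5.3, there is $K<\infty$ with $|(\nu-\mu)(h)|\le K\|h\|_{H^1}W_2(\mu,\nu)$ for all $h\in H^1$ and $\nu\in\mathcal N$.*

*Proof.* Let $\omega\equiv1$ in case (i), and let $\omega$ be the log-concave density in case (ii). The densities $\rho_0,\rho_1$ of $\mu,\nu$ are at most $K_0\omega$, with $K_0$ independent of $\nu$. Let $S$ be the Brenier map and $T_u=(1-u)\mathrm{id}+uS$.

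By McCann (1997), the law of $T_u(X)$ has a density $\rho_u$, and $\mu$-almost everywhere
$$\rho_u(T_ux)\det\big((1-u)I+u\nabla S(x)\big)=\rho_0(x),$$
with $\nabla S$ positive semidefinite. The determinant is at least $(\det\nabla S)^u$. Using the identity at $u=1$ and the log-concavity of $\omega$,
$$\rho_u(T_ux)\le\rho_0(x)^{1-u}\rho_1(Sx)^u\le K_0\,\omega(T_ux).$$
For $\varphi\in\mathcal S$, integrating along $T_u$ and applying Cauchy–Schwarz gives
$$|(\nu-\mu)(\varphi)|\le\sqrt{K_0}\,\|\nabla\varphi\|_{L^2(\omega)}W_2(\mu,\nu).$$
In case (ii), $\omega$ is at most a multiple of $p$, and we conclude by density of $\mathcal S$. In case (i), apply a bounded extension operator into $H^1(\mathbb R^d)$ and approximate the extension by $C_c^\infty$ functions. The left side passes to the limit because $\nu\le M\mu$. ∎

### A.3 Proof of Theorem 5.4

**Part (a).** Since $k<\bar\kappa$, the convex set $A=\{\varphi\in\mathcal S:\mathcal E(\varphi)\le k\}$ is at positive $L^1(\mu)$ distance from $\mathcal C$. By Hahn–Banach, there is $b\in L^\infty(\mu)$ with
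$$\inf_{h\in\mathcal C}\mu(bh)>\sup_{\varphi\in A}\mu(b\varphi)\ge0 .$$
Rescale $b$ so that the left side equals $k$. By homogeneity, $\mu(b\varphi)\le\sqrt{k\,\mathcal E(\varphi)}$ on $\mathcal S$. Let $B=\|b\|_\infty$. The law in Lemma A.1 is admissible and has worst-case gain $sk$. Hence $\kappa_t\ge k/(1+tB)$.

Since $1/t=1/s-B$,
$$\frac t2\kappa_t+\frac{\delta^2}{2t}\ge\frac{sk}2+\frac{\delta^2}{2s}-\frac{B\delta^2}2\ge\sqrt k\,\delta-\frac{B\delta^2}2 .$$
Now apply (2).

**Part (b): the minimizer.** Density of $\mathcal S$ gives $\bar\kappa\le\mathcal E(h)$ for every $h\in\overline{\mathcal C}\cap H^1$. In particular, $\bar\kappa\le\kappa<\infty$.

Choose $\varphi_j\in\mathcal S$ whose $L^1$ distance to $\mathcal C$ tends to zero, with $\mathcal E(\varphi_j)\to\bar\kappa$. Their means tend to $\mathbb EY$, so the Poincaré inequality bounds them in $H^1$. Let $\bar h$ be a weak limit point. Both $\mathcal E$ and the $L^1$ distance to $\mathcal C$ are convex and continuous on $H^1$, hence weakly lower semicontinuous. So $\bar h\in\overline{\mathcal C}$ and $\mathcal E(\bar h)=\bar\kappa$. Two minimizers have the same mean, and the same gradient by the parallelogram law, so they coincide.

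**Part (b): the limits.** Put $a_t=(S_t-\mathrm{id})/t$. Under (O), gains are $L^1$-continuous in $h$, so (1) extends to $\bar h$:
$$0\le\kappa_t\le\frac2t\Delta_{\bar h}(S_t)-\|a_t\|_2^2 .\tag{10}$$
Lemma A.2 then gives $\|a_t\|_2\le2K\|\bar h\|_{H^1}$. For $\varphi\in\mathcal S$ with Hessian bounded by $L_\varphi$, Taylor's theorem and Lemma A.2 give
$$\Big|\frac1t\Delta_{\bar h}(S_t)-\langle\nabla\bar h,a_t\rangle\Big|\le(K+1)\|\bar h-\varphi\|_{H^1}\|a_t\|_2+\frac{L_\varphi t}2\|a_t\|_2^2 .$$
Let $t\downarrow0$ and then $\varphi\to\bar h$. The left side tends to zero, so (10) becomes
$$\kappa_t\le\bar\kappa-\|a_t-\nabla\bar h\|_2^2+o(1).$$
Part (a) gives $\liminf\kappa_t\ge\bar\kappa$. Therefore $\kappa_t\to\bar\kappa$ and $a_t\to\nabla\bar h$. By (1), $\underline\Delta(S_t)/t=(\kappa_t+\|a_t\|_2^2)/2\to\bar\kappa$.

For $k>\bar\kappa$, taking $u=\delta/\sqrt k$ in (2) gives $\Gamma(\delta)\le\sqrt k\,\delta$ for small $\delta$. Part (a) supplies the matching lower bound.

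**Part (c).** The moment restriction is $L^1$-closed, so $\bar h$ satisfies it. Hence
$$\operatorname{Var}(\mathbb E[Y\mid Z])\le\operatorname{Var}\bar h(X)\le C_P\bar\kappa.$$
If $\mathcal V$ is relatively closed, then $\bar h\in\mathcal C$. If $\mathcal V$ is bounded, a sequence in $\mathcal C$ that converges to $\bar h$ in $L^1$ also converges weakly in $H^1$. By Mazur's lemma, $\bar h$ is then a graph-norm limit of elements of $\mathcal C$. In both cases $\nabla\bar h$ lies in the closure of $\nabla\mathcal C$ and has squared norm $\bar\kappa\le\kappa$. So it equals $a_\star$, and $\bar\kappa=\kappa$. ∎

## B Proofs of Results in Section 6

### B.1 Concentration lemmas

We use symmetrization, contraction, and the inequalities of Hoeffding and McDiarmid (Boucheron, Lugosi and Massart, 2013). Contraction is used in the form $\mathfrak R_n(w\mathcal B)\le\|w\|_\infty\mathfrak R_n(\mathcal B)$ for a fixed function $w$.

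**Lemma B.1.** *Each of the following holds with probability at least $1-e^{-\ell}$.*

*(a) If $\mathcal B$ is bounded by $K$, then $\sup_{\mathcal B}|(\mathbb E_n-\mathbb E)b|\le2\mathfrak R_n(\mathcal B)+\sqrt2K\zeta$.*

*(b) If the functions in $\mathcal B$ depend only on $X$ and take values in an interval of length $K$, then*
$$\frac1n\sum_{j=n+1}^{2n}\sup_{\mathcal B}|(\mu_j'-\mu)(b)|\le2\mathfrak R_n(\mathcal B)+K\zeta.$$

*(c) Under Assumption 6.1, $h^\circ\in\mathcal C_n$.*

*Proof.* Part (a) is symmetrization followed by McDiarmid's inequality.

For (b), $\mu_j'$ is the average of the empirical laws of its subsamples of size $n$. So each summand has mean at most $2\mathfrak R_n(\mathcal B)$. Each of the $2n$ variables changes the left side by at most $K/n$, and McDiarmid's inequality applies.

For (c), note that $|\mathbb E[(Y-h^\circ)f]|\le\epsilon$. Apply (a) to the class $(Y-h^\circ)\mathcal F$, which is bounded by $2$ and has complexity at most $2R_n$. ∎

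For a measurable function $\Psi(\alpha,x)$, define
$$\mathrm{Out}(\Psi)=\frac1n\sum_{j=n+1}^{2n}\int\Psi(\mu_{j,x}',x)\,\mu(dx),\qquad\mathrm{In}(\Psi)=\frac1n\sum_{j=n+1}^{2n}\int\Psi(\mu_j',x)\,\mu_j'(dx).$$

**Lemma B.2 (Insertion).** *Let $|\Psi|\le1$, where $\Psi$ may depend on the first sample. For each $\lambda\in(0,1]$, with conditional probability at least $1-2e^{-\ell}$,*
$$\mathrm{Out}(\Psi)\ge\mathrm{In}(\Psi)-\lambda\{\mathrm{Out}(\Psi^2)+\mathrm{In}(\Psi^2)\}-2\zeta^2/\lambda .$$
*In particular, $\mathrm{Out}(\Psi)\ge\mathrm{In}(\Psi)-4\zeta$ with that probability.*

*Proof.* Condition on the first sample and put $\xi_j=\Psi(\mu_j',X_j')$. Since $e^u\le1+u+u^2$ for $|u|\le1$, for any $\sigma$-field $\mathcal G$,
$$\mathbb E\Big[\exp\big\{\pm\lambda(\xi_j-\mathbb E[\xi_j\mid\mathcal G])-\lambda^2\mathbb E[\xi_j^2\mid\mathcal G]\big\}\Bigm|\mathcal G\Big]\le1 .\tag{11}$$

First take the plus sign and $\mathcal G=\sigma(X_1',\dots,X_{j-1}')$. The two conditional moments are the $j$th summands of $\mathrm{Out}(\Psi)$ and $\mathrm{Out}(\Psi^2)$. The product over $j$ of the exponentials has mean at most one. By Markov's inequality, except with probability $e^{-\ell}$,
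$$\frac1n\sum_j\xi_j\le\mathrm{Out}(\Psi)+\lambda\,\mathrm{Out}(\Psi^2)+\zeta^2/\lambda .$$

Next take the minus sign and $\mathcal G_j=\sigma(\mu_j',X_{j+1}',\dots,X_{2n}')$. By exchangeability, $X_j'$ has conditional law $\mu_j'$ given $\mathcal G_j$. So the conditional moments are the summands of $\mathrm{In}(\Psi)$ and $\mathrm{In}(\Psi^2)$. The exponentials with index $i>j$ are $\mathcal G_j$-measurable. Conditioning successively on $\mathcal G_{n+1},\mathcal G_{n+2},\dots$ shows that their product again has mean at most one. Hence, except with probability $e^{-\ell}$,
$$\frac1n\sum_j\xi_j\ge\mathrm{In}(\Psi)-\lambda\,\mathrm{In}(\Psi^2)-\zeta^2/\lambda .$$
Combine the two bounds. For the last claim take $\lambda=\zeta$; the claim is trivial if $\zeta>1$. ∎

### B.2 Proof of Theorem 6.2

Condition on a first sample with $h^\circ\in\mathcal C_n$. Put $A(\alpha,x)=\nabla\hat h_\alpha(x)$ and
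$$\Psi_1=\tfrac12(\nabla h^\circ-A)^\top A,\qquad\Psi_2=|A|^2 .$$
Both $\Psi_1^2$ and $\Psi_2^2$ are at most $\Psi_2\le1$.

Let $\bar e=\mathrm{Out}(\Psi_2)$ and $e^*=\max\{\bar e,\hat e\}\le1$. We have $\mathrm{In}(\Psi_2)=\hat e$. Jensen's inequality gives $\|\hat a\|_2^2\le\bar e$, so $e\le e^*$. Also,
$$2\,\mathrm{Out}(\Psi_1)=\langle\nabla h^\circ,\hat a\rangle-\bar e,\qquad2\,\mathrm{In}(\Psi_1)\ge-\varepsilon_{\rm opt},$$
where the inequality is (3) with $h=h^\circ$. Lemma B.2, applied to $\Psi_1$ and $\Psi_2$, gives
$$\langle\nabla h^\circ,\hat a\rangle\ge\bar e-4\lambda e^*-4\zeta^2/\lambda-\varepsilon_{\rm opt},\qquad\bar e\ge(1-2\lambda)e^*-2\zeta^2/\lambda .$$
By Cauchy–Schwarz,
$$I(\hat a)\ge(1-6\lambda)e^*-6\zeta^2/\lambda-\epsilon\|\hat a\|_2-\varepsilon_{\rm opt}.$$

Taking $\lambda=\zeta$ gives (4). If $\zeta>1$, (4) follows from $\langle\nabla h^\circ,\hat a\rangle\ge-1$. Taking $\lambda=1/24$ and using $\epsilon\|\hat a\|_2\le e^*/4+\epsilon^2$ gives (5). Bound (6) is Lemma B.1(b) for $\{|\nabla h|^2:h\in\mathcal H\}$, since each $\hat h_{\mu_j'}$ lies in $\mathcal C_n$. The total failure probability is at most $10e^{-\ell}<\eta$. ∎

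## C Proofs of Results in Section 7

### C.1 Proof of Theorem 7.1

We work on the event $h^\circ\in\mathcal C_n$. The concentration bounds below have total failure probability at most $20e^{-\ell}=\eta$.

**The certificate.** Apply Lemma B.2 to $\Psi(\alpha,x)=\int g(y)\,\Pi_\alpha(dy\mid x)$. Every $\Pi_\alpha$ has second marginal $\hat\nu$, so $\mathrm{In}(\Psi)=\hat\nu(g)$. Thus
$$\nu_{\hat\pi}(g)\ge\hat\nu(g)-4\zeta.$$
Hoeffding's inequality gives $\mu(g)\le\mu_n(g)+\sqrt2\zeta$ and $\mu_n(|g-h^\circ|)\le\epsilon+\sqrt2\zeta$. Since $|\hat w_i-1|\le M-1$,
$$(\hat\nu-\mu_n)(g)\ge\hat G-(M-1)(\epsilon+\sqrt2\zeta).$$
Adding these bounds and using $4+\sqrt2M\le4M$ proves (7).

**Transport costs.** Let $\Phi$ consist of the functions $|x|^2-2u(x)$ on the cube, where $u$ is convex and $\sqrt d$-Lipschitz with $u(0)=0$. They are bounded by $3d$. Write $\|\alpha-\beta\|_\Phi=\sup_{\varphi\in\Phi}|(\alpha-\beta)(\varphi)|$. An optimal Kantorovich potential can be chosen in $\Phi$, so for laws on the cube,
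$$|W_2^2(\alpha,\nu)-W_2^2(\beta,\nu)|\le\|\alpha-\beta\|_\Phi .\tag{12}$$
The sup-norm entropy of $\Phi$ at scale $r$ is at most $Cr^{-d/2}$ (Bronshtein, 1976). Dudley's bound gives
$$\mathfrak R_n(\Phi)\le C\inf_{0<a<1}\Big\{a+n^{-1/2}\Big(1+\int_a^1r^{-d/4}dr\Big)\Big\}\le C\gamma_n .$$
Apply Lemma B.2 to $\Psi=-d^{-1}\int|x-y|^2\,\Pi_\alpha(dy\mid x)$. Then use (12) and Lemma B.1(a,b):
$$\|\hat\pi\|^2\le\frac1n\sum_{j=n+1}^{2n}W_2^2(\mu_j',\hat\nu)+4d\zeta\le W_2^2(\mu_n,\hat\nu)+C(\gamma_n+\zeta).\tag{13}$$

**Comparison with a fixed weight.** Fix a deterministic function $w(X,Z)\in[0,M]$ with mean one. Let $\nu^w$ be the law of $X$ under this weight, and put $\bar w=\mathbb E_nw$. Define
$$\tilde w=\frac w{\bar w}\ \text{ if }\bar w\ge1,\qquad\tilde w=w+\frac{1-\bar w}{M-\bar w}(M-w)\ \text{ otherwise}.$$
Then $\tilde w\in\mathcal W_n$ and $\mathbb E_n|\tilde w-w|=|\bar w-1|\le C\zeta$. Lemma B.1(a) for $w\Phi$ gives $\|\nu_{\tilde w}-\nu^w\|_\Phi\le C(\gamma_n+\zeta)$. Using (12) in each argument,
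$$W_2^2(\mu_n,\nu_{\tilde w})\le W_2^2(\mu,\nu^w)+C(\gamma_n+\zeta).$$
Combine this with (7), (13) and the optimality of $\hat w$ against $\tilde w$:
$$J_t(\hat\pi)\ge\inf_{h\in\mathcal C_n}\mathbb E_n[(w-1)h]-\frac{W_2^2(\mu,\nu^w)}{2t}-C\Big(\epsilon+\zeta+\frac{\gamma_n+\zeta}t\Big).\tag{14}$$

**Proof of (8).** Take $w=1+f$, where $f\in\mathcal F_0$ attains $t\kappa_{t,\mathcal F}/2$ to within $\zeta$. Since $f/2\in\mathcal F$, every $h\in\mathcal C_n$ satisfies
$$\mathbb E_n[fh]\ge\mathbb E_n[fY]-2\tau_n\ge\mathbb E[fY]-\sqrt2\zeta-2\tau_n .$$
Substitute this in (14).

**Proof of (9).** The set $\mathcal C(\tau_n')$ is deterministic and convex, and contains $h^\circ$. Apply Theorem 5.2 to it, and let $w=d\nu_t/d\mu$ for the resulting optimal law. Lemma B.1(a) for $\mathcal M$ gives $\mathcal C_n\subseteq\mathcal C(\tau_n')$.

Since $1\in\mathcal F$, we have $\mathfrak R_n(\mathcal H)\le\mathfrak R_n(\mathcal M)+n^{-1/2}$. Lemma B.1(a) for $(w-1)\mathcal H$ therefore gives
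$$\inf_{\mathcal C_n}\mathbb E_n[(w-1)h]\ge\inf_{\mathcal C(\tau_n')}\mathbb E[(w-1)h]-C\tau_n'.$$
Substitute this in (14). ∎

### C.2 Proof of Proposition 7.2

We first record a consequence of Lemma A.1. Suppose that
$$q/Q\in\mathcal F,\qquad\mathbb E[Yq]=k,\qquad\mathbb E[q(Z)h(X)]\le\sqrt{k\,\mathcal E(h)}\quad(h\in H^1).\tag{15}$$
Constant $h$ give $\mathbb Eq=0$. With $s=t/(1+tQ)$, we then have $sq\in\mathcal F_0$. Lemma A.1 with $b=\mathbb E[q\mid X]$ and $B=Q$ gives $\kappa_{t,\mathcal F}\ge k/(1+tQ)$.

**Part (a).** Since $\mathcal V$ is linear, $\langle a_\star,\nabla g\rangle=\kappa$ by LS Theorem 5.2. So (15) holds with $k=\kappa$.

**Part (b).** Theorem 5.4 gives $0\le\kappa_{t,\mathcal F}\le\kappa_t\to\kappa$. It remains to establish (15) for each $0<k<\kappa$.

The set $A=\{h\in H^1:\mu(h)=\mathbb EY,\ \mathcal E(h)\le k\}$ is convex and weakly compact. It does not meet $\mathcal C$. By totality, each of its members has $\mathbb E[(Y-h)f]\neq0$ for some $f\in\mathcal F$. By compactness, finitely many tests $f_1,\dots,f_r$ suffice.

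The image of $A$ under $h\mapsto(\mathbb E[(Y-h)f_i])_{i\le r}$ is thus a compact convex set that misses the origin. Separating it from the origin gives $q\in\operatorname{span}\mathcal F$ with $\mathbb E[(Y-h)q]>0$ on $A$. Centering $q$ does not change these moments.

The constant $\mathbb EY$ lies in $A$, so $\mathbb E[Yq]>0$. Rescale $q$ so that $\mathbb E[Yq]=k$. Then $\mathbb E[qh]<k$ whenever $\mathcal E(h)\le k$, and homogeneity gives the inequality in (15). Finally, $q/Q\in\mathcal F$ for some finite $Q$, because $\mathcal F$ is convex and symmetric.

**Part (c).** Clearly $\kappa_t(\tau)\le\kappa_t$. Take near-minimizers along a sequence $\tau\downarrow0$, and let $h$ be a weak limit point in $L^2(\mu)$. It lies in the closed convex set $\mathcal H$ and passes every test exactly, so $h\in\mathcal C$. Under (O), $\mathcal E_t$ is a supremum of weakly continuous affine functionals. Hence $\kappa_t\le\mathcal E_t(h)\le\liminf\kappa_t(\tau)$. ∎

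### C.3 Proof of Theorem 7.4

**The models.** Partition $[0,1]^d$ into $N^d$ equal cells, and halve each cell along the first coordinate. Let $s$ equal $1$ on one half of each cell and $-1$ on the other. Put $Z=s(X)$ and $g=\theta s$, where $0<|\theta|\le1$. Let $Y\in\{-1,1\}$ have conditional mean $g(X)$. Then $\mathbb E[U\mid Z]=0$ and $\mu(g)=0$.

The test $f=\operatorname{sgn}(\theta)Z$ lies in $\mathcal F_0$ and has $\mathbb E[Yf]=|\theta|$. The law $\nu_f$ is obtained by moving half of the mass a distance $1/(2N)$. Hence
$$\frac t2\kappa_{t,\mathcal F}\ge|\theta|-\frac1{16tN^2}.\tag{16}$$

**The first term.** Fix $s$ and compare $\theta=\pm(8m)^{-1/2}$. Choose $N$ so large that (16) is at least $|\theta|/2$. The two sample laws have Kullback–Leibler divergence
$$m|\theta|\log\frac{1+|\theta|}{1-|\theta|}\le4m\theta^2=\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Every policy has opposite gains in the two models. So in one of them, $J_t(\tilde\pi)\le\Delta(\tilde\pi)\le0$ with probability at least $1/4$. The regret is then at least $|\theta|/2\ge1/(6\sqrt m)$.

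**The second term.** Take $\theta=1$, and orient the cells by independent fair signs. Put $r=(2m)^{-1/d}/3$ and $u=\min\{1,r^2/(2t)\}$. Choose $N\ge1/r$ so large that (16) is at least $1-u/4$.

Let $V$ be the union of the cells that contain an observation. Let $A$ be the set of points at sup-distance more than $r$ from $V$. Then $\mu(A)\ge1-m(3r)^d=1/2$. With expectations taken over a new unit,
$$1-J_t(\tilde\pi)=\mathbb E\Big[1-s(X^{\tilde\pi})+\frac{|X^{\tilde\pi}-X|^2}{2t}\Big]\ge u\,\mu(A)-D,$$
where $D=\mathbb E[\mathbf 1\{X\in A,\ X^{\tilde\pi}\notin V\}\,s(X^{\tilde\pi})]$. To see this, note that the integrand is nonnegative. For $X\in A$, it is at least $u$ if $X^{\tilde\pi}\in V$, and at least $u-s(X^{\tilde\pi})$ otherwise.

Reversing the orientations of all unobserved cells leaves the data unchanged and changes the sign of $D$. So $D\le0$ with probability at least $1/2$ over orientations and data. The same then holds for some fixed orientation. On that event the regret is at least $u/2-u/4=u/4$.

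Using whichever construction gives the larger bound completes the proof. ∎
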